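# A Short Proof of Deuflhard's Global Convergence Theorem for the Modified Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deuflhard (1974) proved that a suitably damped Newton iteration converges and passes both a fixed and the natural monotonicity test. His assumptions are a Lipschitz continuous Jacobian with bounded inverse and a compact path component of the initial level set. This note proves the theorem, with its original constants and without convexity of the domain, by reading one classical remainder estimate in three norms. The first norm confines the iterates, the second gives the natural test, and the third, unscaled one gives convergence. Under the same assumptions one obtains an error bound independent of the scaling, and uniqueness of the solution in the component.

## 1. Introduction

A system of nonlinear equations $F(x)=0$ with Jacobian $J(x)$ is commonly solved by the *modified* (damped) Newton method

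$$x_{k+1}=x_k+\lambda_k\Delta x_k,\qquad \Delta x_k:=-J(x_k)^{-1}F(x_k),\qquad 0<\lambda_k\le 1. \tag{1.1}$$

Progress is measured by *level functions*

$$T(x\,|\,A):=\tfrac12\|AF(x)\|^2,\qquad A \text{ nonsingular}. \tag{1.2}$$

(All vector norms are Euclidean, all matrix norms are spectral, and $\operatorname{cond}(A):=\|A\|\,\|A^{-1}\|$.) Deuflhard [3, Theorem 3.3] gave an explicit range of damping factors for which (1.1) converges while each step reduces both $T(\cdot\,|\,A)$, for a fixed $A$, and the *natural* level function $T(\cdot\,|\,J(x_k)^{-1})$.

The proof in [3] constructs the Newton path and estimates $F$ on a surface spanned between this path and its tangent. Convergence of the whole sequence then rests on compactness and a global uniqueness theorem (Rheinboldt [8]). The simplest later treatment of general level functions known to me is in Deuflhard's monograph [4, § 3.3]. There $F$ is expanded directly along the Newton direction, on a convex domain and under an affine covariant Lipschitz condition. For the unscaled residual ($A=I$) this expansion is classical, and so is the passage from decaying residuals to a Cauchy sequence (see Ortega/Rheinboldt [5], Bank/Rose [1], Polyak/Tremba [6], Potschka [7]). Both devices are used below, and neither is claimed as new.

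The present proof rests on the following observation: *whatever $A$ may be, the damping factors of* [3] *also reduce the unscaled residual $\|F(x_k)\|$, by the factor $1-\lambda_k/2$ at least.* Hence $A$ is needed only to keep the iterates in the level set, and the convergence argument can ignore it.

The complete proof is given in § 2. Two consequences are drawn in § 3, and § 4 records what has been saved in comparison with [3] and [4].

## 2. Convergence Results

The hypotheses are those of [3, (3.6)].

(2.1) **Standard Assumptions.**

I. *$F\colon D\to\mathbb R^n$ is continuously differentiable on the open set $D\subset\mathbb R^n$, $x_0\in D$, and $A$ is a nonsingular matrix with $\operatorname{cond}(A)\le M$.*

II. *For every $x\in D$ the matrix $J(x)$ is nonsingular and $\|J(x)^{-1}\|\le\beta$.*

III. *$J$ is Lipschitz continuous on $D$ with constant $\gamma$.*

IV. *The path component $G$ of $x_0$ in $\{x\in D \mid T(x\,|\,A)\le T(x_0\,|\,A)\}$ is compact.*

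The set $G$ is called $G_0(A)$ in [3]. For $x\in G$ put

$$h(x):=\beta^2\gamma\,\|F(x)\|,\qquad \kappa(x):=\operatorname{cond}\big(AJ(x)\big)\ge 1. \tag{2.2}$$

The values of $F,J,h,\kappa$ at $x_k$ are written $F_k,J_k,h_k,\kappa_k$, and $1/0$ is read as $\infty$.

A single step is considered first.

**Lemma 2.1.** *Assume* (2.1). *Let $x\in G$, write $J,h,\kappa$ for the values at $x$, and put $\Delta x:=-J^{-1}F(x)$. If $0\le\lambda\le1$ and $\lambda h\kappa\le2$, then $x+\lambda\Delta x\in G$ and*

$$\|BF(x+\lambda\Delta x)\|\le\big(1-\lambda+\tfrac12\lambda^2h\kappa\big)\|BF(x)\|\qquad\text{for } B=I,\ J^{-1},\ A. \tag{2.3}$$

*Proof.* 1) Each of the three matrices satisfies

$$\|B\|\,\|\Delta x\|\le\beta\kappa\,\|BF(x)\|. \tag{2.4}$$

For $B=I$ use $\|\Delta x\|\le\beta\|F(x)\|$. For $B=J^{-1}$ use $\|B\|\le\beta$ and $\|\Delta x\|=\|BF(x)\|$. For $B=A$ multiply $\|A\|\le\beta\|AJ\|$ by $\|\Delta x\|\le\|(AJ)^{-1}\|\,\|AF(x)\|$.

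2) For $t\in[0,\lambda]$ let $S_t$ be the segment from $x$ to $x+t\Delta x$. If $S_t\subset D$, then

$$F(x+t\Delta x)=(1-t)F(x)+\int_0^t\big(J(x+s\Delta x)-J\big)\Delta x\,ds .$$

The integral has norm at most $\frac12t^2\gamma\|\Delta x\|^2\le\frac12t^2\beta\gamma\|F(x)\|\,\|\Delta x\|$. Multiplying by $B$ and using (2.4) gives (2.3) with $t$ in place of $\lambda$.

3) The factor in (2.3) is at most $1$ throughout $[0,\lambda]$. So if $S_t\subset D$, step 2 with $B=A$ shows that $S_t$ is a path in the level set, starting at $x\in G$. Thus $S_t\subset G$, and therefore

$$\{t\in[0,\lambda]\mid S_t\subset D\}=\{t\in[0,\lambda]\mid S_t\subset G\}.$$

This set contains $0$. It is open in $[0,\lambda]$ because $D$ is open, and closed because $G$ is closed. Hence it is all of $[0,\lambda]$. ◊

The following is Theorem 3.3 of [3].

**Theorem 2.2.** *Assume* (2.1). *Put $m:=\max_{x\in G}\kappa(x)$ and fix a number $\lambda_{\min}$ with*

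$$0<\lambda_{\min}\le\min\{1,\ 1/[2Mh_0(1+Mh_0)m]\}.$$

*Then at each step of* (1.1) *the range*

$$\lambda_{\min}\le\lambda_k\le\mu_k(A):=\min\{1,\ 1/[h_k(1+h_k)\kappa_k]-\lambda_{\min}\} \tag{2.5}$$

*is non-empty, and every choice of damping factors from it has these properties:*

a) *All iterates lie in $G$.*

b) *Whenever $T(x_k\,|\,A)>0$,*

$$T(x_{k+1}\,|\,A)<T(x_k\,|\,A)\qquad\text{and}\qquad T(x_{k+1}\,|\,J_k^{-1})<T(x_k\,|\,J_k^{-1}).$$

c) *The iterates converge to a point $x^*\in G$ with $F(x^*)=0$.*

*Proof.* 1) Suppose that $x_k\in G$ and $\|F_k\|\le\|F_0\|$, as is the case for $k=0$. Then $h_k\le h_0\le Mh_0$ and $\kappa_k\le m$. Hence $1/[h_k(1+h_k)\kappa_k]\ge2\lambda_{\min}$, and the range (2.5) is non-empty. Any $\lambda_k$ in it satisfies $\lambda_kh_k\kappa_k\le1$, so Lemma 2.1 gives $x_{k+1}\in G$ and

$$\|BF_{k+1}\|\le\big(1-\tfrac12\lambda_k\big)\|BF_k\|\qquad\text{for } B=I,\ J_k^{-1},\ A. \tag{2.6}$$

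The case $B=I$ completes the induction, which proves a). The other two cases give b).

2) With $q:=1-\lambda_{\min}/2<1$, the case $B=I$ also yields

$$\|F_k\|\le q^k\|F_0\|,\qquad \|x_{k+1}-x_k\|\le\beta\|F_k\|\le\beta q^k\|F_0\|.$$

Thus $\{x_k\}$ is a Cauchy sequence in the closed set $G$, and $F$ vanishes at its limit. ◊

*Remark 1.* Since $h/2\le h(1+h)$, Lemma 2.1 also contains the one-step estimate [3, Theorem 3.2], with a smaller constant.

*Remark 2.* It is enough to require II and III on $G$ alone. In particular, the set on which these two bounds hold need not be open. In that case step 2 of the lemma applies whenever $S_t\subset G$, and step 3 is replaced as follows.

Let $F(x)\ne0$, the other case being trivial, and let $\tau$ be the largest $t\in[0,\lambda]$ with $S_t\subset G$. Suppose $\tau<\lambda$. For all $t$ slightly greater than $\tau$ one has $x+t\Delta x\in D$ and $\|AF(x+t\Delta x)\|<\|AF(x)\|$. If $\tau=0$, this inequality follows from $F(x+t\Delta x)=(1-t)F(x)+o(t)$. If $\tau>0$, it follows by continuity from (2.3) at $\tau$, because $\tau h\kappa<2$. Hence $S_t\subset G$ for these $t$, a contradiction.

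## 3. Error Bound and Uniqueness of the Solution

The results of this paragraph are not needed for Theorem 2.2. The first removes $M$, $m$ and $\lambda_{\min}$ from the conditions on the damping factors.

**Corollary 1.** *Assume* (2.1), *with "compact" weakened to "closed in $\mathbb R^n$". Let* (1.1) *start at any point of $G$, with*

$$0<\lambda_k\le\min\{1,\ 1/(h_k\kappa_k)\},\qquad \sum_k\lambda_k=\infty .$$

*Then* a), b), c) *hold, and*

$$\|x_k-x^*\|\le2\beta\|F_k\|\le2\beta\|F(x_{\rm start})\|\prod_{i<k}\big(1-\tfrac12\lambda_i\big), \tag{3.1}$$

*where $x_{\rm start}$ is the starting point.*

*Proof.* The proof of Lemma 2.1 uses only the closedness of $G$, not its compactness. Hence a), (2.6) and b) follow as before. The case $B=I$ of (2.6) gives the second inequality in (3.1), so $F_k\to0$. It also gives

$$\|x_{k+1}-x_k\|\le\beta\lambda_k\|F_k\|\le2\beta\big(\|F_k\|-\|F_{k+1}\|\big).$$

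Summation proves c) and the first inequality in (3.1). ◊

The uniqueness statement that [3] takes from [8] now follows from convergence. The argument is a discrete form of the known use of the Newton flow in global inversion theorems (compare De Marco/Gorni/Zampieri [2]).

**Corollary 2.** *Under* (2.1), *$F$ has exactly one zero in $G$.*

*Proof.* By compactness there is a $\lambda\in\,]0,1]$ with $\lambda h(x)\kappa(x)\le1$ on $G$. By Lemma 2.1,

$$\Phi(x):=x-\lambda J(x)^{-1}F(x)$$

maps $G$ continuously into itself. By (3.1) the iterates $\Phi^k$ converge uniformly on $G$. Their limit maps $G$ continuously into the set $Z$ of zeros of $F$ in $G$, and it fixes each point of $Z$. Thus $Z$ is non-empty and connected. Since $J$ is nonsingular, every zero is isolated, so $Z$ is a single point. ◊

## 4. Comparison with Earlier Proofs

**a) The Original Proof.** The Newton path [3, Lemma 3.1] is not used. With it disappear the path lifting, the differential equation, the estimate of the distance between path and tangent, and the continuation over a two-parameter surface. No uniqueness theorem is imported. The tools that remain in § 2 are the fundamental theorem of calculus, the connectedness of an interval, and the geometric series.

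**b) The Proof in the Monograph.** Step 2 of Lemma 2.1, together with the case $B=A$ of (2.4), is the estimate of [4, § 3.3] written with the constants of [3]. The saving lies in the global part of the argument, from which three steps are absent.

1. *There is no discussion of the majorizing parabola.* Its minimum need not be located, and its two branches need not be bounded separately. The whole range (2.5) satisfies $\lambda_kh_k\kappa_k\le1$, which gives (2.6) at once.
2. *There is no return from the scaled to the unscaled residual.* An argument that follows $\|AF_k\|$ must convert back, both to bound $h_k$ and to control the corrections. Here $h_k$ itself decreases, and $A$ does not occur in the proof of c).
3. *There is no compactness argument.* In Theorem 2.2 the boundedness of $G$ serves only to define the constant $m$ in the statement.

Step 3 of the lemma is needed because [3] does not assume $D$ to be convex. For convex $D$ it would still have to be checked that the new iterate lies in $D$.

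The gain over [4] is smaller than the gain over [3]: it consists in omitting steps, not in a new local estimate. It also uses the unscaled bounds II and III. The affine covariant theorem of [4] has different hypotheses and a different range of damping factors, and no new proof of that variant is claimed.

## Conclusion

Under the assumptions of [3], every admissible damped Newton step reduces the fixed, the natural and the unscaled residual norm by the factor $1-\lambda_k/2$ at least. The global convergence theorem follows directly from these three inequalities. The fixed scaling determines the region in which the iteration stays and the admissible damping factors. Once these factors are given, convergence and the error bound (3.1) do not depend on it.
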